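# A Power Law for the Value of Validation Data in the Cox Changepoint Model with Normal Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Cox changepoint model, the slope of the log hazard changes at an unknown exposure level. When the exposure is measured with error, the calibration and likelihood methods developed for this model take the true exposure to be normal. We determine how precisely the changepoint can be estimated without that assumption, in a study of $n$ subjects where a random subsample of expected size $m$ also has the true exposure recorded. We assume time-fixed covariates, normal error of known variance, an exposure density within a factor $e^{K(1+|x|)}$ of a given normal density, and censoring that may depend on the true exposure.

For $n^{\nu}\le m\le n$, the minimax mean squared error is $1/(n^{\alpha_1}m^{1-\alpha_1})$, up to a factor $\exp\{O(\sqrt{\log(en/m)})\}$. Without validation data it is $n^{-\alpha_0+o(1)}$. The constants $\alpha_0,\alpha_1,\nu\in(0,1)$ are given by explicit equations involving only the ratio of the error scale to the exposure scale. For $1\le m<n^\nu$, the error lies between the power laws with exponents $\alpha_0$ and $\alpha_1$. The upper bounds are attained by an explicit estimator that leaves the baseline hazard unspecified.

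## 1 Introduction

Agami, Zucker and Spiegelman (2018) studied the hazard model
$$
\lambda(t\mid x,z)=\lambda_0(t)\,r(x,z),\qquad r(x,z)=\exp\{\gamma^Tz+\beta x+\omega(x-\tau)_+\},\tag{1}
$$
in which the changepoint $\tau$ is unknown and the exposure $X$ is seen only through $W=X+U$. Their calibration, induced relative risk and pseudo-partial likelihood methods take $X$ and $U$ to be normal, and they found the results sensitive to departures from normality. Agami et al. (2020) treated a known changepoint, and Agami (2022) compared sources of validation data under the normal model. Küchenhoff and Carroll (1997) considered related regression models.

Without a changepoint, no model for $X$ is needed, because a corrected score gives a root-$n$ estimator (Nakamura, 1992; Kong and Gu, 1999). Under normal error, however, only entire functions of $X$ have unbiased estimators based on $W$ (Stefanski, 1989), and the relative risk in (1) is not entire. Zucker et al. (2013) proposed approximate corrected scores. Martin-Magniette and Taupin (2009) used weight functions to improve deconvolution estimators when the baseline hazard is parametric. For a relative risk with a corner and normal error, their bounds decrease more slowly than every power of $n$. Information bounds for Cox regression with a fixed validation probability were given by Nan, Emond and Wellner (2004).

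In practice the validation study is usually much smaller than the main study. It is then natural to ask whether the precision of the estimated changepoint is governed by $m$ or by $n$. Under the conditions of Section 2.1, and for $m\ge n^\nu$, we show that the effective sample size is a weighted geometric mean,
$$
n^{\alpha_1}m^{1-\alpha_1},
$$
and we find the weight exactly. We also find the exact exponent when there are no validation data. The upper bounds hold whether or not censoring depends on the exposure. The lower bounds use the fact that it may.

Our estimator combines corrected scores, weighting as in Martin-Magniette and Taupin (2009), and augmented inverse probability weighting (Robins, Rotnitzky and Zhao, 1994). The main new step is the solution of an extremal problem for normal convolutions on a half-line. Power laws for analytic continuation in fixed domains appear in Demanet and Townsend (2019) and Grabovsky and Hovsepyan (2020). Our lower bound uses a formula of Carleman type (Aizenberg, 1993). The auxiliary function $\xi$ below is analogous to the elliptic parametrizations used for matrix models (Kostov, 2000).

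Section 2 gives the setting and the estimator, and Section 3 states the results. Section 4 evaluates the exponents, and Section 5 applies them to study design. Section 6 is a summary. All proofs are in Section 7.

## 2 Method Considered

### 2.1 Setting, Notation, and Background

There are $n\ge2$ independent and identically distributed subjects, followed on $[0,1]$. Subject $i$ has time-fixed covariates $V_i=(X_i,Z_i)\in\mathbb R^{1+p}$, a survival time $T_i^\circ$ obeying (1), and a censoring time $T_i^c\le1$. The case $p=0$ is allowed. Put
$$
T_i=\min(T_i^\circ,T_i^c),\qquad \delta_i=1\{T_i^\circ\le T_i^c\},\qquad Y_i(t)=1\{T_i\ge t\}.
$$
We observe $(W_i,Z_i,T_i,\delta_i,I_i,I_iX_i)$. The validation indicator $I_i$ equals one with probability $m/n$, where $m=0$ or $1\le m\le n$.

Write $\theta=(\gamma,\beta,\omega,\tau)$. Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density and $\phi=\phi_1$. Fix $K\ge\max(2,p)$, and let $\mathcal P$ be the class of models satisfying the following conditions.

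**GA1.** $|\gamma|,|\beta|,|\tau|\le K$ and $1/K\le|\omega|\le K$. Also $1/K\le\lambda_0(t)\le K$.

**GA2.** $U\sim N(0,\sigma^2)$ with $\sigma>0$ known. The variables $U$, $I$ and $(V,T^\circ,T^c)$ are mutually independent.

**GA3.** $|Z|\le K$, and the eigenvalues of $\mathrm{Var}(Z)$ are at least $1/K$. The conditional density of $X$ satisfies
$$
|\log\{f(x\mid z)/\phi(x)\}|\le K(1+|x|).
$$

**GA4.** Given $V$, the times $T^\circ$ and $T^c$ are independent. On $[0,1)$, the censoring time has a conditional hazard bounded by $Ke^{2K|X|}$.

Condition GA3 fixes the scale of the tails of $X$, which we take as the unit of measurement. It imposes no smoothness and allows skewed and multimodal densities. For suitable $K$ it includes the normal model with unit variance and mean linear in $Z$.

We write
$$
q=\rho^2=\frac1{1+\sigma^2},\qquad \ell=\Big(\frac q{1-q^2}\Big)^{1/2},\qquad \bar m=\max(m,1),\qquad s_{n,m}=\sqrt{\log(en/\bar m)}.
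$$
When $X$ is standard normal, $\rho$ is the correlation between $X$ and $W$. The letter $C$ denotes positive constants that may change from line to line and never depend on $n$ or $m$.

### 2.2 The Exponents

For $\kappa\in\{1/2,1\}$, put $c=q+\kappa(1/q-q)>1$. Let $L$ be the positive solution, with $\cosh L>c$, of
$$
\sum_{j\ge1}b_j=\frac1{2(c-1)},\qquad b_j=\frac1{\cosh(jL)-c}.\tag{2}
$$
The sum decreases from infinity to zero over this range of $L$, so the solution exists and is unique. Define
$$
\xi(u)=\sum_{j\ge1}b_j\{\cosh(ju)-1\}\quad(|\mathrm{Re}\,u|<L),\qquad \xi^*(u)=\xi(L-u).
$$
On $(0,L)$, the ratio $\xi/\xi^*$ increases strictly from zero, and it equals one at $L/2$. Hence there is a unique $u_0\in(0,L/2)$ with
$$
\xi(u_0)=q\,\xi^*(u_0).\tag{3}
$$
Set
$$
\alpha=\frac{2u_0}L,\qquad \xi_0=\xi(u_0),\qquad D=\frac34\sum_{j\ge1}j^2b_j,\qquad \xi_{\max}=\max_{\vartheta\in\mathbb R}|\xi(i\vartheta)|.
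$$
We denote $\alpha$ by $\alpha_1$ when $\kappa=1/2$ and by $\alpha_0$ when $\kappa=1$. Using $\kappa=1/2$, we also define
$$
\chi=\frac{\xi_{\max}^2}{2\ell^2DL},\qquad \nu=\frac\chi{1+\chi}.
$$

### 2.3 Description of the Estimator

On either side of the changepoint, (1) is an ordinary Cox model. We would like to fit each side with a weight $g(X)$ that vanishes on the other side, but such a weight has no unbiased estimator based on $W$. We therefore use an entire weight that is very small on the wrong side, and we estimate what remains there from the validation data.

Take $\kappa=1/2$ if $m\ge1$ and $\kappa=1$ if $m=0$. Let $R_0\ge1$ be the constant in Lemma 2 below. Let $R$ be the smallest number such that
$$
R\ge R_0,\qquad DR^2/2\text{ is an integer},\qquad \epsilon:=e^{-DLR^2}\le\bar m/n.
$$
With $N=n^\alpha\bar m^{1-\alpha}$, we then have
$$
R\asymp s_{n,m},\qquad \epsilon\asymp\bar m/n,\qquad N\asymp n\epsilon^{1-\alpha}\asymp\bar m\epsilon^{-\alpha}.\tag{4}
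$$

**A. The weight.** Put
$$
\Xi(u)=D(u-u_0)-\tfrac12\xi(u)\xi^*(u),\qquad 
\Gamma_z(w)=\exp\Big\{\frac{qz^2}2-\frac{(w-z/\ell)^2}{2\sigma^2}\Big\}.
$$
With $u=L/2+i\vartheta$, $u'=L/2+i\vartheta'$ and $z=R\{\xi^*(u)+\xi^*(u')\}/2$, define
$$
\Pi(y)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\{Ry\xi^*(u)+R^2\Xi(u)\}/2}\,d\vartheta,\qquad g(x)=e^{-q\ell^2x^2/2}\,\Pi(\ell x)^2,\tag{5}
$$
$$
a(w)=\frac{\sqrt{1+q}}{4\pi^2}\,e^{qw^2/2}\int_{-\pi}^{\pi}\!\int_{-\pi}^{\pi}\Gamma_z(w)\,e^{R^2\{\Xi(u)+\Xi(u')\}/2}\,d\vartheta\,d\vartheta'.\tag{6}
$$
Let $g_\pm(x)=g(\pm x-K)$, $a_\pm(w)=a(\pm w-K)$ and $G_\pm(x)=g_\pm(x)1\{\pm x>K\}$.

**B. The correction.** For $\psi=(\psi_x,\psi_z)$, we estimate $G_\pm(X_i)e^{\psi^TV_i}$ by
$$
\hat G_{\pm,i}(\psi)=e^{\psi_z^TZ_i}\Big[a_\pm(W_i-\psi_x\sigma^2)\,e^{\psi_xW_i-\psi_x^2\sigma^2/2}-\frac nmI_i\,(g_\pm-G_\pm)(X_i)\,e^{\psi_xX_i}\Big].
$$
The second term is omitted when $m=0$. For signs $k,l\in\{+,-\}$, form the risk set sums
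$$
\hat M_{kl}(\psi,\psi')=\frac1{n(n-1)}\sum_{i\ne j}\delta_iY_j(T_i)\,\hat G_{k,i}(\psi)\,\hat G_{l,j}(\psi').
$$

**C. The estimates.** Let $\hat\psi_\pm$ be a measurable minimizer of $\hat M_{\pm\pm}(-\psi/2,\psi/2)$ over $|\psi|\le3K$. Set $(\hat\beta,\hat\gamma)=\hat\psi_-$. Let $\hat\omega$ be a point of $\{1/K\le|\omega|\le K\}$ nearest to the first coordinate of $\hat\psi_+-\hat\psi_-$. Finally, put
$$
\hat\tau=\frac1{\hat\omega}\log\frac{\hat M_{-+}(-\hat\psi_-,0)}{\hat M_{+-}(-\hat\psi_+,0)}.\tag{7}
$$
The ratio in (7) is truncated to $[e^{-K^2},e^{K^2}]$, and is taken to be one if its denominator vanishes.

## 3 Asymptotic Properties

### 3.1 Properties of the Weight

Let $\mathcal S=\{0\le\mathrm{Re}\,u\le L/2\}$. The lemmas hold for both values of $\kappa$ unless stated otherwise.

**Lemma 1.**

(i) The functions $\xi$ and $\xi^*$ have period $2\pi i$. They extend analytically across the boundary of $\mathcal S$, except that $\xi^*$ has simple poles of residue one at $2\pi i\mathbb Z$. The product $\xi\xi^*$ has no poles in $\mathcal S$.

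(ii) On $\mathrm{Re}\,u=0$, we have $\xi\le0$ and, away from the poles, $\mathrm{Re}\,\xi^*=c\xi$. On $\mathrm{Re}\,u=L/2$, we have $\xi^*=\bar\xi$.

(iii) $(\xi\xi^*/2)'=\xi'\xi^*-D=\xi(\xi^*)'+D$.

(iv) If $\kappa=1/2$, then $u_0=L+\log q$. Thus
$$
\alpha_1=2-\frac{4\log(1/\rho)}L,
$$
where $L$ solves (2) with $c=(\rho^2+\rho^{-2})/2$.

**Lemma 2.** There is an $R_0$, depending only on $\rho$, such that the following hold whenever $R\ge R_0$ and $DR^2/2$ is an integer.

(i) $g(x)\le\epsilon^{\alpha/2}e^{\kappa x^2/2}$ for $x\le0$.

(ii) $0\le g(x)\le e^{x^2/2}$ for all $x$, and $g(x)\le1$ for $|x|\ge CR$.

(iii) $g(x)\ge e^{-CR}e^{x^2/2}$ for $|x-x_R|\le1$, where $x_R=R\xi_0/\ell>1$.

(iv) The function $a$ is entire, is real on $\mathbb R$, and satisfies $E\,a(x+U)=g(x)$. For real $w$, and $v$ in any fixed bounded interval,
$$
|a(w+iv)|^2\le e^{CR}\epsilon^{\alpha-1}\exp\{qw^2/2-(|w|-CR)_+^2/C\}.
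$$

### 3.2 Upper Bound

**Theorem 1.** There is a constant $C=C(K,p,\rho)$ such that the estimator of Section 2.3 satisfies
$$
\sup_{\mathcal P}E|\hat\theta-\theta|^2\le
\begin{cases}
e^{Cs_{n,m}}\,n^{-\alpha_1}m^{-(1-\alpha_1)},&1\le m\le n,\\[2pt]
e^{Cs_{n,0}}\,n^{-\alpha_0},&m=0.
\end{cases}
$$

### 3.3 Lower Bound

The next lemma is dual to Lemma 2. It says that, once the error is added, mass on the positive axis can be imitated by signed mass on the negative axis. For $x\ge0$ and $A\ge0$, define
$$
Q_x(w)=\min_{s\le x}\Big\{\frac{s^2}2+\frac{(w-s)^2}{2\sigma^2}\Big\},\qquad 
\|F\|_{x,A}^2=\int|F(w)|^2e^{Q_x(w)+A|w|}\,dw.
$$
The restriction $s\le x$ accounts for the early loss of highly exposed subjects from the risk set.

**Lemma 3.** For $R\ge1$ there is a jointly measurable real function $H_x(s)$, $x\ge0$, with the following properties.

(i) $H_x(s)=0$ unless $x\le CR$ and $-R\xi_{\max}/\ell-1\le s<0$. Moreover,
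$$
\phi(x)|H_x(s)|\le e^{CR}\epsilon^{-\alpha/2}e^{-\kappa s^2/2}.
$$

(ii) Let $\mathcal E_x=\phi_\sigma(\cdot-x)-H_x*\phi_\sigma$. For each fixed $A$,
$$
\int_0^\infty e^{Ax}\phi(x)\,\|\mathcal E_x\|_{x,A}\,dx\le e^{CR}\epsilon^{(1-\alpha)/2}.
$$

Call $P_0\in\mathcal P$ a *normal reference model* if:

- $X\sim N(0,1)$ is independent of $Z$;
- $\gamma=0$, $\beta\ge0$, and the changepoint satisfies $|\tau_0|<K$;
- the censoring hazard is a constant $\lambda_c\in(0,K)$.

This allows a flat response below the threshold. It also allows the values $\beta=\log1.5$ and $\omega=\log2$ used by Agami et al. (2018).

**Theorem 2.** Let $P_0$ be a normal reference model and let $0<\iota<1$. Take either $\alpha=\alpha_0$ with any $m$, or $\alpha=\alpha_1$ with $m\ge n^\nu$. There is a model $P_1\in\mathcal P$, with the same $\gamma,\beta,\omega$ and $\lambda_0$ as $P_0$, such that:

(i) its changepoint satisfies $|\tau_1-\tau_0|^2\ge e^{-Cs_{n,m}}\,n^{-\alpha}\bar m^{-(1-\alpha)}$;

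(ii) its exposure density satisfies $\sup|f_1/\phi-1|\le\iota$;

(iii) the laws of the whole sample under $P_0$ and $P_1$ are within $\iota$ in total variation.

The constant $C$ depends only on $P_0$, $K$ and $\iota$.

### 3.4 The Minimax Error

Let $\mathrm{MSE}^*(n,m)=\inf_{\tilde\tau}\sup_{\mathcal P}E(\tilde\tau-\tau)^2$, where the infimum is over all estimators.

**Theorem 3.** Under GA1–GA4,
$$
\mathrm{MSE}^*(n,m)=\frac{e^{O(s_{n,m})}}{n^{\alpha_1}m^{1-\alpha_1}}\quad(n^\nu\le m\le n),\qquad\quad
\mathrm{MSE}^*(n,0)=\frac{e^{O(s_{n,0})}}{n^{\alpha_0}}.
$$
For every $1\le m\le n$,
$$
\frac{e^{-Cs_{n,m}}}{n^{\alpha_0}m^{1-\alpha_0}}\le\mathrm{MSE}^*(n,m)\le\frac{e^{Cs_{n,m}}}{n^{\alpha_1}m^{1-\alpha_1}}.
$$

*Remark.* The loss of precision affects confidence intervals even when the exposure really is normal. Suppose an interval has 95% coverage throughout $\mathcal P$. By Theorem 2 with $\iota=0.01$, it contains both $\tau_0$ and $\tau_1$ with $P_0$-probability at least $0.89$.

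## 4 Numerical Values

Table 1 gives rounded solutions of (2) and (3) for the three correlations considered by Agami et al. (2018).

**Table 1.** The exponents.

| $\rho$ | $\alpha_1$ | $\alpha_0$ | $\nu$ |
|---|---|---|---|
| 0.8 | 0.910 | 0.911 | 0.82 |
| 0.6 | 0.800 | 0.806 | 0.66 |
| 0.4 | 0.664 | 0.677 | 0.52 |

At $\rho=0.6$, the effective sample size is about $n^{0.8}m^{0.2}$. At all three correlations the two exponents differ by less than $0.015$, so the bounds of Theorem 3 are close also for $m<n^\nu$.

## 5 Illustrative Example

Consider the division of a budget between the main study and the validation study, a problem studied for binary outcomes by Spiegelman and Gray (1991). Suppose each subject costs one unit and validation costs $B\ge3$ further units. For a fixed validation fraction $\varepsilon\in(0,1]$, the product of expected cost and minimax error is
$$
\mathcal J(\varepsilon)=\limsup_{n\to\infty}\;(n+B\varepsilon n)\,\mathrm{MSE}^*(n,\varepsilon n).
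$$

**Corollary 1.** Under GA1–GA4, $\inf_\varepsilon\mathcal J(\varepsilon)=B^{1-\alpha_1}e^{O(\sqrt{\log B})}$. Every $\varepsilon$ that comes within a factor of two of this infimum satisfies $\varepsilon=B^{-1}e^{O(\sqrt{\log B})}$.

By comparison, a variance of the form $C_1/n+C_2/m$ leads to the square root rule $\varepsilon\asymp B^{-1/2}$ and to a minimum of order $B$. In the present model, the best design validates far fewer subjects when validation is expensive.

## 6 Summary

We have found the exact exponents that govern estimation of a Cox changepoint under GA1–GA4, both with a validation study of size $m\ge n^\nu$ and with no validation study. For smaller validation studies we have two-sided bounds, but not the exact exponent.

The results require time-fixed covariates, no left truncation, a known error variance, and exposure tails of normal type with known scale. The lower bounds use alternatives in which censoring depends on the true exposure. The usual Cox censoring condition permits this, whereas Agami et al. (2018) assume censoring independent of $X$ given $Z$. Under that stronger assumption Theorem 1 still applies, but we make no claim of optimality. We have not optimized the constants or examined the estimator by simulation.

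## 7 Proof of Results

Completing the square gives two identities, valid for complex $z$ and real $x,w$:
$$
\sqrt{1+q}\;E\big[\Gamma_z(x+U)\,e^{q(x+U)^2/2}\big]=e^{z\ell x-q\ell^2x^2/2},\tag{8}
$$
$$
|\Gamma_z(w)|^2e^{qw^2/2}=\exp\Big\{|z|^2-\frac{1+q}{2\sigma^2}(w-w_z)^2\Big\},\qquad w_z=\frac{2\,\mathrm{Re}\,z}{\ell(1+q)}.\tag{9}
$$
We also use the relations $(c-q)\ell^2=\kappa$, $(1/q-q)\ell^2=1$ and $e^{-DR^2u_0}=\epsilon^{\alpha/2}$.

### Proof of Lemma 1

Expand $\cosh\{j(L-u)\}$ and use (2). For $0<\mathrm{Re}\,u<L$, this gives
$$
\xi^*(u)-c\xi(u)=\tfrac12\coth(u/2)-\sum_{j\ge1}b_j(c-e^{-jL})\sinh(ju).\tag{10}
$$
The series on the right converges for $|\mathrm{Re}\,u|<L$. Since $\xi(u)=\frac23Du^2+O(u^4)$, part (i) follows.

On the imaginary axis, the right side of (10) is purely imaginary, and $\xi(i\vartheta)=\sum b_j(\cos j\vartheta-1)\le0$. On $\mathrm{Re}\,u=L/2$, we have $L-u=\bar u$. This proves (ii).

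The function $\xi'\xi^*-\xi(\xi^*)'$ is periodic and has no poles in $\mathcal S$. Its value at zero is $\frac43D+\frac23D=2D$. By (10) it is even with real Taylor coefficients, so it is real on the imaginary axis. On $\mathrm{Re}\,u=L/2$ it equals $2\,\mathrm{Re}(\xi'\bar\xi)$. By the maximum principle its imaginary part vanishes, so the function is constant. This proves (iii).

For (iv), equation (2) gives $\xi(u)=\frac12\sum_{j\in\mathbb Z}e^{ju}/(\cosh jL-c)$. When $\kappa=1/2$, we have $e^{-L}<q$ and
$$
2(\cosh jL-c)=(e^{jL}-1/q)(1-qe^{-jL}).
$$
Hence $\xi(u)-q\xi^*(u)=\sum_{j\in\mathbb Z}e^{ju}/(e^{jL}-1/q)$. At $u=L+\log q\in(0,L)$, this becomes the Kronecker series $\sum_{j\in\mathbb Z}q^j/(1-e^{-jL}/q)$. After expansion in geometric series, the terms with $j=0$, $j>0$ and $j<0$ contribute, respectively,
$$
-\frac q{1-q},\qquad \frac q{1-q}+\sum_{j,k\ge1}q^{j-k}e^{-jkL},\qquad -\sum_{j,k\ge1}q^{k-j}e^{-jkL}.
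$$
Their sum is zero. $\square$

### Proof of Lemma 2

Since $DR^2/2$ is an integer, the integrand in (5) is periodic. The line of integration may therefore be moved to any $\mathrm{Re}\,u\in(0,L/2]$. Conjugation shows that $\Pi$ and $a$ are real on $\mathbb R$, so $g\ge0$.

(i) Let $y\le0$. Since $\mathrm{Re}(1/u)\ge0$ on $\mathcal S$, the integrand stays bounded near the pole, and we may let $\mathrm{Re}\,u\downarrow0$. On the imaginary axis,
$$
\mathrm{Re}\{Ry\xi^*-R^2\xi\xi^*/2\}=cRy\xi-cR^2\xi^2/2\le cy^2/2.
$$
Thus $\Pi(y)^2\le\epsilon^{\alpha/2}e^{cy^2/2}$, which is (i).

(ii) For $s\ge0$ and real $\vartheta$, consider the periodic harmonic function
$$
\Psi(u)=\mathrm{Re}\Big\{s\,\xi(u)\xi^*(u+i\vartheta)-\tfrac12(\xi\xi^*)(u+i\vartheta)-\tfrac12s^2(\xi\xi^*)(u)\Big\}.
$$
It is bounded above on $\mathcal S$, because the residue $s\xi(-i\vartheta)$ at the pole is nonpositive. Away from the poles, its boundary values are
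$$
-\tfrac c2\{s\xi(u)-\xi(u+i\vartheta)\}^2\ \text{ on }\mathrm{Re}\,u=0,\qquad 
-\tfrac12|s\xi(u)-\xi(u+i\vartheta)|^2\ \text{ on }\mathrm{Re}\,u=L/2.
$$
The maximum principle, which allows finitely many exceptional boundary points per period, gives $\Psi(u_0)\le0$. Put $y=Rs\xi_0$ and use (3). We obtain
$$
\mathrm{Re}\{Ry\xi^*(u)+R^2\Xi(u)\}\le\frac{y^2}{2q}\qquad(u=u_0+i\vartheta,\ y\ge0).\tag{11}
$$
Hence $g(x)\le e^{x^2/2}$ for $x\ge0$. For $x\le0$ the same bound follows from (i). The last claim in (ii) follows from the crude bound $\Pi(y)^2\le e^{CR|y|+CR^2}$.

(iii) If $s=1$ and $0<|\vartheta|\le\pi$, the boundary values of $\Psi$ are not identically zero, since $b_1>0$. So (11) is strict in this case.

Let $\Phi=\xi_0\xi^*+\Xi$. Lemma 1(iii) gives $\Phi'=(\xi^*)'(\xi_0-\xi)$. Therefore
$$
\Phi(u_0)=\frac{\xi_0^2}{2q},\qquad \Phi'(u_0)=0,\qquad \Phi''(u_0)=\xi'(u_0)\,\xi'(L-u_0)>0.
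$$
Together with the strictness in (11), this gives
$$
\mathrm{Re}\,\Phi(u_0+i\vartheta)\le\Phi(u_0)-\vartheta^2/C\qquad(|\vartheta|\le\pi).
$$
Now take $y=R\xi_0+b$ with $|b|\le\ell$. Integrate along $\mathrm{Re}\,u=u_0$ and substitute $\vartheta=v/R$. After normalization, the integrand is dominated by $e^{-v^2/C+C|v|}$. Hence, uniformly in $b$ as $R\to\infty$,
$$
R\,\Pi(y)\,e^{-(y^2-b^2)/(4q)}\longrightarrow\frac1{2\pi}\int_{\mathbb R}\exp\Big\{-\tfrac14\Phi''(u_0)v^2+\tfrac i2b\,(\xi^*)'(u_0)\,v\Big\}\,dv.
$$
The limit is positive and continuous in $b$. Thus $\Pi(y)^2\ge e^{y^2/(2q)}/(CR^2)$ for large $R$, which proves (iii).

(iv) Apply (8) under the integral in (6) to get $E\,a(x+U)=g(x)$. In that integral, $|z|\le CR$ and
$$
|z|^2/2\le R^2\{|\xi(u)|^2+|\xi(u')|^2\}/4.
$$
Since $\xi\xi^*=|\xi|^2$ on the line of integration,
$$
e^{|z|^2/2}\,\big|e^{R^2\{\Xi(u)+\Xi(u')\}/2}\big|\le\epsilon^{(\alpha-1)/2}.
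$$
The stated bound now follows from (9) and the inequality $|\Gamma_z(w+iv)|\le e^{CR}|\Gamma_z(w)|$. $\square$

### Proof of Theorem 1

*Step 1: the corrected weights.* For each fixed $A$, Lemma 2(i), (ii) and GA3 give
$$
E\big[g_\pm(X)e^{A|X|}\big]\le e^{CR},\qquad 
E\big[\{(g_\pm-G_\pm)(X)\}^{1/\kappa}e^{A|X|}\big]\le e^{CR}\epsilon^{\alpha/(2\kappa)}.\tag{12}
$$
To see this, use the pointwise bounds on $|X|\le C'R$. For large $C'$, we have $g_\pm\le1$ outside that range, and the tail contributes at most $\epsilon$.

Let $\psi$ range over a fixed bounded subset of $\mathbb C^{1+p}$. Exponential tilting of $U$ and Lemma 2(iv) give
$$
E\big[a_\pm(W-\psi_x\sigma^2)\,e^{\psi_xW-\psi_x^2\sigma^2/2}\,\big|\,X\big]=g_\pm(X)e^{\psi_xX}.
$$
This holds first for real $\psi_x$, and then for complex $\psi_x$ by analyticity. Given $(V,T,\delta)$, the mean of $\hat G_\pm(\psi)$ is therefore $G_\pm(X)e^{\psi^TV}$ if $m\ge1$, and $g_\pm(X)e^{\psi^TV}$ if $m=0$.

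By GA3, the density of $W$ is at most $e^{C(1+|w|)-qw^2/2}$. By Lemma 2(iv), the first term of $\hat G_\pm$ has second moment at most $e^{CR}\epsilon^{\alpha-1}$. When $m\ge1$, the second term has second moment at most $e^{CR}(n/m)\epsilon^\alpha$, by (12). In view of (4),
$$
E|\hat G_\pm(\psi)|^2\le e^{CR}\,n/N.\tag{13}
$$

*Step 2: the risk set sums.* Define the symmetric function
$$
S(v,v')=\int_0^1\lambda_0(t)\,P(T\ge t\mid V=v)\,P(T\ge t\mid V=v')\,dt.
$$
By GA1 and GA4, $e^{-C(1+|x|+|x'|)}\le S(v,v')\le K$. Also $E[\delta_1Y_2(T_1)\mid V_1,V_2]=r(V_1)S(V_1,V_2)$. Put
$$
M_{kl}(\psi,\psi')=E\big[r(V_1)S(V_1,V_2)\,G_k(X_1)G_l(X_2)\,e^{\psi^TV_1+\psi'^TV_2}\big].
$$
If $m\ge1$, then $\hat M_{kl}$ is unbiased for $M_{kl}$. If $m=0$, then (12) bounds its bias by $e^{CR}\epsilon^{\alpha/2}\le e^{CR}N^{-1/2}$.

The sum $\hat M_{kl}$ is a U-statistic of order two. Given the data of one subject, the conditional mean of its kernel is at most $e^{CR}$ times that subject's $|\hat G|$, by Step 1 and (12). By (13), the kernel has second moment at most $e^{CR}(n/N)^2$. The variance of $\hat M_{kl}$ is therefore at most $e^{CR}(N^{-1}+N^{-2})$. Since $N\ge1$, we get $E|\hat M_{kl}-M_{kl}|^2\le e^{CR}/N$.

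Let $\Omega$ be the supremum of $|\hat M_{kl}-M_{kl}|+|\nabla(\hat M_{kl}-M_{kl})|$ over all signs and all real $\psi,\psi'$ of length at most $3K$. These differences are entire in $(\psi,\psi')$. Cauchy's formula on a fixed larger polydisc then gives
$$
E\,\Omega^2\le e^{CR}/N.\tag{14}
$$

*Step 3: the coefficients.* Put $\psi_-=(\beta,\gamma)$, $\psi_+=(\beta+\omega,\gamma)$ and $\mathcal L_\pm(\psi)=M_{\pm\pm}(-\psi/2,\psi/2)$. Where $G_\pm$ is nonzero, $\log r$ is affine with gradient $\psi_\pm$. Interchanging the two subjects and averaging gives
$$
\mathcal L_\pm(\psi)=E\Big[\sqrt{r(V_1)r(V_2)}\;S(V_1,V_2)\,G_\pm(X_1)G_\pm(X_2)\cosh\frac{(\psi-\psi_\pm)^T(V_1-V_2)}2\Big].
$$
Use $\cosh y-1\ge y^2/2$, and restrict $X_1$ and $X_2$ to the interval $|\pm x-K-x_R|\le1$. On this interval, $G_\pm(x)f(x\mid z)\ge e^{-CR}$ by Lemma 2(iii). The eigenvalue condition in GA3 then yields
$$
\mathcal L_\pm(\psi)-\mathcal L_\pm(\psi_\pm)\ge e^{-CR}|\psi-\psi_\pm|^2.
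$$
At $\psi=\hat\psi_\pm$, the left side is at most $\Omega|\hat\psi_\pm-\psi_\pm|$, by the minimizing property and the mean value theorem. Hence $|\hat\psi_\pm-\psi_\pm|\le e^{CR}\Omega$. The same type of bound follows for $\hat\omega$.

*Step 4: the changepoint.* By the symmetry of $S$,
$$
M_{-+}(-\psi_-,0)=E[S(V_1,V_2)G_-(X_1)G_+(X_2)]=e^{\omega\tau}M_{+-}(-\psi_+,0).
$$
Both moments are at least $e^{-CR}$, by Lemma 2(iii). The gradients of the $M_{kl}$ are at most $e^{CR}$, by (12). The numerator and denominator in (7) are therefore within $e^{CR}\Omega$ of these two moments.

If the error in the denominator is less than half its target, the ratio is within $e^{CR}\Omega$ of $e^{\omega\tau}$. Otherwise $\Omega\ge e^{-CR}$, and the truncation gives the same conclusion. Thus $|\hat\theta-\theta|\le e^{CR}\Omega$. The theorem follows from (14) and (4). $\square$

### Proof of Lemma 3

*Step 1: a kernel bound.* The function $Q_x$ is continuously differentiable. It equals $qw^2/2$ for $w\le x/q$, and has second derivative $1/\sigma^2$ beyond that point. We claim that, if $w_z\le x/q$, then
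$$
|\Gamma_z(w)|^2e^{Q_x(w)-|z|^2}\le e^{-(w-w_z)^2/(2\sigma^2)}.\tag{15}
$$
By (9), the logarithm of the left side has value zero and derivative zero at $w_z$. Its second derivative is at most $-1/\sigma^2$. This proves (15).

*Step 2: imitation by a measure.* Let $\bar x=R\xi(L/2)/\ell$. For $0\le x\le\bar x$, write $\ell x=R'\xi(v)$ as follows. If $x\le x_R$, take $v=u_0$ and $0\le R'\le R$. Otherwise take $R'=R$ and $v\in(u_0,L/2]$. For fixed real $w$, the function
$$
F(u)=(2\pi\sigma^2)^{-1/2}\,\Gamma_{R'\xi(u)}(w)\exp\{-R'^2\xi(u)\xi^*(u)/2-DR^2u\}
$$
is bounded and analytic on $\mathcal S$. We have
$$
e^{-x^2/2}\phi_\sigma(w-x)=M_xF(v),\qquad 
\log M_x=\frac{R'^2}2\Big\{\xi(v)\xi^*(v)-\frac{\xi(v)^2}q\Big\}+DR^2v.
$$
When $v=u_0$, equation (3) gives $M_x=\epsilon^{-\alpha/2}$. When $R'=R$, Lemma 1(iii) shows that the derivative of $\log M_x$ with respect to $v$ is $R^2\xi'(\xi^*-\xi/q)$. This is nonpositive for $v\ge u_0$. Hence
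$$
M_x\le\epsilon^{-\alpha/2}\qquad(0\le x\le\bar x).\tag{16}
$$

For $x<\bar x$, represent $F(v)$ as the average of $F$ under harmonic measure on the two boundary lines of $\mathcal S$, and take real parts.

On $\mathrm{Re}\,u=0$, put $s=R'\xi(u)/\ell\in[-R\xi_{\max}/\ell,0]$. There $F(u)$ equals $\phi_\sigma(w-s)e^{-\kappa s^2/2}$ times a factor of modulus one that does not involve $w$. So this line contributes $(\mu_x*\phi_\sigma)(w)$ to $\phi_\sigma(w-x)$, where $\mu_x$ is a real signed measure, measurable in $x$, with
$$
e^{-x^2/2}\int e^{\kappa s^2/2}\,d|\mu_x|(s)\le\epsilon^{-\alpha/2}.\tag{17}
$$

On $\mathrm{Re}\,u=L/2$, put $z=R'\xi(u)$. There $|F(u)|=C\epsilon^{1/2}|\Gamma_z(w)|e^{-|z|^2/2}$. The positivity of the $b_j$, the convexity of $\xi$ and equation (3) give
$$
2\,\mathrm{Re}\,z\le2R'\xi(L/2)\le R'\{\xi(u_0)+\xi(L-u_0)\}\le\ell x(1+q)/q.
$$
Thus $w_z\le x/q$, and (15) applies. Since $|w_z|\le CR$, we obtain
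$$
\phi(x)\,\|\phi_\sigma(\cdot-x)-\mu_x*\phi_\sigma\|_{x,A}\le e^{CR}\epsilon^{(1-\alpha)/2}\qquad(x<\bar x).
$$

For $x\ge\bar x$, take $\mu_x=0$. Applying (15) with $z=\ell x$ gives
$$
\phi(x)\,\|\phi_\sigma(\cdot-x)\|_{x,A}\le e^{C(1+x)}e^{-(1/q-1)\ell^2x^2/2}.
$$
At $x=\bar x$, the last exponential is at most $\epsilon^{(1-\alpha)/2}$, by (16). Integrating over $x$ proves (ii) with $\mu_x$ in place of $H_x$.

*Step 3: smoothing.* Let $J=\lceil R\rceil$, and let $\mathsf p_j$ be the orthonormal Legendre polynomials on $[1,2]$. Put
$$
\zeta(v)=1\{1\le v\le2\}\sum_{j<J}\mathsf p_j(0)\,\mathsf p_j(v).
$$
Then $|\zeta|\le e^{CR}$, and integration against $\zeta$ evaluates every polynomial of degree less than $J$ at zero. Set $\eta=e^{-A_0R}$, where $A_0=2+DL+\xi_{\max}^2/(2\sigma^2\ell^2)$.

Expand $\phi_\sigma$ about $w-s$, and bound the Taylor remainder by Cauchy's estimate on a disc of radius one. This gives
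$$
\Big|\phi_\sigma(w-s)-\int\zeta(v)\,\phi_\sigma(w-s\pm\eta v)\,dv\Big|\le e^{CR}\eta^Je^{|w-s|/\sigma^2}\phi_\sigma(w-s).
$$
Now $Q_x(w)\le w^2/(2\sigma^2)$. Hence, for all $x\ge0$ and $-R\xi_{\max}/\ell\le s\le1$,
$$
\Big\|\phi_\sigma(\cdot-s)-\int\zeta(v)\,\phi_\sigma(\cdot-s\pm\eta v)\,dv\Big\|_{x,A}\le e^{CR}\eta^Je^{s^2/(2\sigma^2)}\le e^{CR}\epsilon.\tag{18}
$$
Define
$$
H_x(s)=\int\eta^{-1}\zeta\{(s'-s)/\eta\}\,d\mu_x(s').
$$
Part (i) follows from (17). By (17) and (18), replacing $\mu_x$ by $H_x$ adds at most $e^{CR}\epsilon^{1-\alpha/2}$ to the integral in (ii). $\square$

### Proof of Theorem 2

Take the value of $\kappa$ that corresponds to $\alpha$, and define $R$, $\epsilon$ and $N$ as in Section 2.3. Let $\eta$ and $\zeta$ be as in the preceding proof. Put
$$
d=e^{-A_1R}N^{-1/2},\qquad \tau_1=\tau_0+d\,\mathrm{sign}(\omega).
$$
The constant $A_1$ will be chosen large, and the constants $C$ in the estimates below do not depend on it. We may assume that $d\le\eta/2$ and $|\tau_1|\le K$. Part (i) then follows from (4).

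We keep $Z$ independent of all other variables and omit it. Translate $X$ and $W$ so that $\min(\tau_0,\tau_1)=0$, and absorb the resulting constant factor into $\lambda_0$. The translated exposure density $f_0$ is within a factor $e^{C(1+|x|)}$ of $\phi$.

The two relative risks are $r_j(x)=e^{\beta x}\{1+k_j(x)\}$, where $k_j(x)=e^{\omega(x-\tau_j)_+}-1$. Our choice of sign gives
$$
0\le r_0-r_1\le Cd\,r_0.
$$
Under $P_0$, the density of subjects at risk at time $t$ is
$$
y_t(x)=f_0(x)S_t(x),\qquad S_t(x)=\exp\Big\{-\lambda_ct-r_0(x)\int_0^t\lambda_0\Big\}.
$$

*Step 1: the perturbation.* Let $\Delta_t=(k_0-k_1)y_t$, which vanishes on the negative axis. We move its part on $[0,\eta]$ into $[\eta,3\eta]$ by defining
$$
\Delta_t^\circ(x)=\Delta_t(x)1\{x>\eta\}+\int_0^\eta\Delta_t(x')\,\eta^{-1}\zeta\{(x-x')/\eta\}\,dx'.
$$
Then put
$$
h_t^+(x)=\frac{\Delta_t^\circ(x)}{k_1(x)}1\{x>\eta\},\qquad 
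h_t^-(s)=-\int_0^\infty h_t^+(x)H_x(s)\,dx,
$$
and let $h_t=h_t^++h_t^-$ and $\tilde y_t=y_t+h_t$.

For $x>\eta$, we have $|k_1|\ge\eta(1+k_0)/C$. Since $1/\eta\le e^{CR}$, it follows that
$$
|h_t^+(x)|\le d\,e^{CR}y_t(x),\qquad |\partial_th_t^+(x)|\le d\,e^{CR+Cx}y_t(x).\tag{19}
$$
Lemma 3(i) then gives
$$
|h_t^-(s)|+|\partial_th_t^-(s)|\le d\,e^{CR}\epsilon^{-\alpha/2}e^{-\kappa s^2/2}.\tag{20}
$$
The function $h_t^-$ is supported in $[-R\xi_{\max}/\ell-1,0]$. On that interval, $y_t(s)\ge e^{-CR-s^2/2}$, because $\beta\ge0$.

*Step 2: the alternative model.* By (4), $d\epsilon^{-\alpha/2}\le Ce^{-A_1R}\bar m^{-1/2}$. On the support of $h_t^-$, the ratio of (20) to $y_t(s)$ is therefore at most
$$
e^{(C-A_1)R}\quad\text{if }\kappa=1,\qquad\qquad e^{(C-A_1)R}(m\epsilon^\chi)^{-1/2}\quad\text{if }\kappa=1/2.
$$
In the second case, the hypothesis $m\ge n^\nu$ gives $m\epsilon^\chi\ge1/C$. Together with (19), this shows that $|h_t/y_t|\le e^{(C-A_1)R}$ everywhere, in both cases.

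Let $P_1$ have exposure density $\tilde y_0/\int\tilde y_0$ and relative risk $r_1$. Let its censoring time be independent of the survival time given $X$, with hazard
$$
-\partial_t\log\tilde y_t-\lambda_0r_1=\lambda_c+\lambda_0(r_0-r_1)-\partial_t\log(1+h_t/y_t).
$$
The last term vanishes for $x>3\eta$, where $h_t/y_t$ does not depend on $t$. For $x\le3\eta$, it is at most $e^{(C-A_1)R}$ in absolute value, because $r_0$ is bounded there. The middle term lies between $0$ and $Cd\,r_0$. For large $A_1$, the censoring hazard is therefore positive and satisfies GA4 in the original coordinates. Likewise GA3 and part (ii) hold. Hence $P_1\in\mathcal P$.

*Step 3: validated subjects.* Let $\tilde P=(\int\tilde y_0)P_1$. Under this finite measure, the densities for failure at $t$, censoring at $t$, and survival to time one are
$$
\lambda_0r_1\tilde y_t,\qquad -\partial_t\tilde y_t-\lambda_0r_1\tilde y_t,\qquad \tilde y_1.
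$$
Their differences from the corresponding $P_0$ densities are linear combinations, with bounded coefficients not depending on $x$, of
$$
h_t,\qquad \partial_th_t,\qquad r_1\tilde y_t-r_0y_t=e^{\beta x}(h_t+\Delta_t^\circ-\Delta_t).\tag{21}
$$
Each of the $P_0$ densities is at least $e^{-C(1+|x|)}y_t(x)$.

For densities $\tilde\pi$ and $\pi_0$, we call $\int(\tilde\pi-\pi_0)^2/\pi_0$ their chi-square distance. On $x\ge0$, each function in (21) is bounded by $d\,e^{CR+Cx}y_t$. On $x<0$, we use (20) and $\kappa\ge1/2$. The chi-square distance between $\tilde P$ and $P_0$ for a validated subject is thus at most
$$
d^2e^{CR}\epsilon^{-\alpha}.\tag{22}
$$

*Step 4: other subjects.* For these subjects, all the densities above are convolved with $\phi_\sigma$. Since $\beta\ge0$, the function $r_0$ is either nondecreasing or bounded. Hence $S_t(s)\ge S_t(x)/C$ whenever $s\le x$. Restrict the convolution integral to the unit interval with right endpoint $\min(qw,x)$. This shows that each observed $P_0$ density is at least
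$$
S_t(x)\,e^{-Q_x(w)-C(1+|w|)}\qquad\text{for every }x\ge0.\tag{23}
$$

By construction,
$$
h_t*\phi_\sigma=\int_0^\infty h_t^+(x)\,\mathcal E_x\,dx,
$$
and the same identity holds for the time derivatives. Similarly, $(\Delta_t-\Delta_t^\circ)*\phi_\sigma$ is the integral over $[0,\eta]$ of $\Delta_t(x)$ times an error of the form bounded in (18). The factor $e^{\beta x}$ in (21) is handled by the identity
$$
\{(e^{\beta\,\cdot}F)*\phi_\sigma\}(w)=e^{\beta w+\beta^2\sigma^2/2}\,(F*\phi_\sigma)(w+\beta\sigma^2).
$$
Since $|Q_x'(w)|\le|w|/\sigma^2$, this operation costs only a constant factor and an increase of $A$ in the norm $\|\cdot\|_{x,A}$.

Apply Minkowski's integral inequality, and for the term indexed by $x$ use (23) with that same $x$. The factor $S_t(x)^{-1/2}$ from (23) is absorbed by the factor $S_t(x)$ in (19). For a suitable fixed $A$, the square root of the chi-square distance is therefore at most
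$$
d\,e^{CR}\Big\{\int_0^\infty e^{Ax}\phi(x)\,\|\mathcal E_x\|_{x,A}\,dx+\epsilon\Big\}\le d\,e^{CR}\epsilon^{(1-\alpha)/2},\tag{24}
$$
by Lemma 3(ii).

*Step 5: conclusion.* By (4), (22) and (24), the chi-square distance for one subject is at most
$$
d^2e^{CR}\Big(\frac mn\,\epsilon^{-\alpha}+\epsilon^{1-\alpha}\Big)\le\frac{e^{(C-2A_1)R}}n.
$$
This also bounds the squared Hellinger distance $\int(\sqrt{\tilde\pi}-\sqrt{\pi_0})^2$. Normalizing $\tilde P$ to $P_1$ at most doubles the Hellinger distance. The squared Hellinger distance is subadditive over independent subjects, and the Hellinger distance bounds total variation. The total variation distance for the whole sample is thus at most $e^{(C-A_1)R}$. Taking $A_1$ large proves (iii). $\square$

### Proof of Theorem 3

The upper bounds are Theorem 1. For the lower bounds, apply Theorem 2 to any fixed normal reference model, with $\iota=1/2$. Every estimator satisfies
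$$
(\tilde\tau-\tau_0)^2+(\tilde\tau-\tau_1)^2\ge(\tau_1-\tau_0)^2/2.
$$
Integrate this against the minimum of the two sample densities, which has mass at least $1/2$. One of the two risks is then at least $(\tau_1-\tau_0)^2/8$. $\square$

### Proof of Corollary 1

Write $s=\log(1/\varepsilon)$ and $b=\log B$. For fixed $\varepsilon$, we have $\varepsilon n\ge n^\nu$ for all large $n$. Theorem 3 therefore gives, uniformly in $s$ and $b$,
$$
\log\mathcal J(\varepsilon)=(1-\alpha_1)b+(1-\alpha_1)(s-b)_++\alpha_1(b-s)_++O(\sqrt{1+s}).
$$
Since $\sqrt{1+s}\le\sqrt{1+b}+\sqrt{|s-b|}$, the infimum over $s$ is $(1-\alpha_1)b+O(\sqrt b)$. Coming within $\log2$ of this infimum forces $|s-b|=O(\sqrt b)$. $\square$
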